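# Distortion Amplifies Noise: Sharp Limits for Uniform Gaussian Phase Retrieval with an Unknown Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

Mroueh and Rosasco showed that phase retrieval remains possible when the measurements pass through an unknown increasing distortion. We determine what this robustness costs in stability, when one sensing matrix must serve all unit signals and adversarial noise of level $\tau$ enters before the detector.

Let $d$ be the real dimension of the real or complex signal space. Take $m>2d$ Gaussian measurements, with $\beta=d/(m-2d)$ bounded above and below. For large $d$ and $(\log m)^2/m\le\tau\le1$, the optimal worst-case error is, up to constants and with probability arbitrarily close to one:

- $\tau^{1/(1+\beta)}$ for general continuous increasing detectors;
- $\tau^{s/(s+\beta)}$ for detectors that are uniformly $C^s$ in the amplitude;
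- $\tau\log^\beta(e/\tau)$ for uniformly analytic detectors;
- $\min\{D^\beta\tau,\tau^{1/(1+\beta)}\}$ for polynomial detectors of degree at most $D$.

Thus even analyticity does not restore an error linear in the noise. For real signals and $m=O(d)$, the same lower bounds hold for every normalized sensing matrix, with any exponent $\beta<d/m$.

## 1 Introduction

Phase retrieval asks for a vector given the magnitudes of its linear measurements. These magnitudes are read by a detector whose response may be nonlinear and poorly calibrated. Mroueh and Rosasco [MR] observed that an increasing response preserves comparisons between measurements, and built a recovery method that needs no calibration. For a calibrated detector, a different guarantee is available: with $O(n)$ measurements, PhaseLift recovers all signals in dimension $n$ with error proportional to the noise [CL].

In this paper we study how far these two guarantees can be combined, by any method. We consider two questions.

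1. *Stability: by how much does an unknown detector amplify noise, and how much does its smoothness help?*
2. *Design: can better sensing vectors remove the amplification?*

For Gaussian measurements we answer the first question up to constants. If the detector can oscillate $K$ times at the scale of the error, the noise is amplified by $K^\beta$. The exponent $\beta$ is positive at every finite oversampling ratio. For real signals we answer the second question in the negative.

Section 2 gives the model and earlier work. Section 3 summarizes the results and techniques, and Section 4 states the theorems. Section 5 derives them from four propositions, which are proved in the appendices.

**Notations.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We set $k=\dim_{\mathbb R}\mathbb F$ and $d=kn$. A standard Gaussian $g\in\mathbb F$ has $\mathbb E|g|^2=1$, and is circular if $\mathbb F=\mathbb C$. The norm $\|\cdot\|$ is the Euclidean or operator norm. For unit vectors, $\operatorname{dist}(x,x')=(1-|\langle x,x'\rangle|^2)^{1/2}$, which is a metric modulo global phase. Positive constants $c,C$ may vary between occurrences. They may depend on the parameters fixed in a statement, but never on $n,m,\tau$ or $D$.

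## 2 Background and Previous Work

A *detector* is a continuous strictly increasing function $\theta:[0,\infty)\to\mathbb R$. For $A\in\mathbb F^{m\times n}$ and a unit vector $x$, we observe
$$b_i=\theta\big(|(Ax)_i+w_i|\big),\qquad i=1,\dots,m,\qquad \|w\|\le\tau\sqrt m. \tag{1}$$
The decoder knows $A$, $\tau$ and a class $\Theta$ containing $\theta$. An increasing function of the intensity is also an increasing function of the amplitude. So for $\tau=0$, (1) includes the increasing distortions of [MR].

**Definition 1 (Ambiguity).** Two unit vectors are *confusable* if they produce the same $b$ in (1), each with its own detector in $\Theta$ and its own noise. The ambiguity $\mathcal E(A,\Theta,\tau)$ is the supremum of $\operatorname{dist}(x,x')$ over confusable pairs.

Every decoder has worst-case error at least $\mathcal E/2$. A decoder that returns any signal consistent with the data has error at most $\mathcal E$. We make no claim about its running time.

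**Known detectors.** Generic measurements determine all signals once $m\ge2n-1$ over $\mathbb R$ [BCE], or $m\ge4n-4$ over $\mathbb C$ [CEHV]. Both counts are about $2d$, the value at which our exponent blows up.

**Unknown nonlinearities and quantization.** For a fixed signal, the spectral method of [MR] reaches any fixed accuracy from $O(n\log n)$ comparisons. Yi et al. [YWCL] study more general unknown links. Uniform guarantees for nonlinear observations were developed by Genzel and Stollenwerk [GS] and improved by Abdalla, Balan and Chen [ABC]. The optimal error is $n/m$ up to logarithms for thresholded magnitudes [CY] and for maximum-intensity indices with a fixed codebook [CLLW]. These bounds decrease with the oversampling ratio. They do not describe the limit of small noise at a fixed ratio.

**Rankings.** A full ordering of linear measurements is much more informative than disjoint comparisons. Nguyen, Goyal and Varshney [NGV] observed numerically that the squared error from an ordering decays as $m^{-4}$. Pan, Xia and Chan [PXC] proved nearly optimal bounds for recovering a fixed direction from a ranking. Our subject is the noise sensitivity over all signals, and its dependence on the regularity of the detector.

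## 3 Summary of Our Main Results and Techniques

We consider four classes, each of which contains the identity.

- $\Theta_{\rm mon}$ consists of all detectors.
- $\Theta_s$, for an integer $s\ge1$, consists of restrictions of $C^s$ functions on $\mathbb R$ with $|\theta'-1|\le1/2$ and $|\theta^{(j)}|\le1$ for $2\le j\le s$.
- $\Theta_{\rm an}$ consists of restrictions of functions that are real on $\mathbb R$, and are holomorphic with $|\theta'-1|\le1/2$ on the strip $|\operatorname{Im}z|<1$.
- $\Theta_{{\rm pol},D}$, for $D\ge1$, consists of the detectors that are polynomials of degree at most $D$.

Table 1 assigns each class a *bandwidth* $K(\delta)$ for $0<\delta\le1$. It is non-increasing and satisfies $1\le K(\delta)\le1/\delta$. Given $\beta>0$ and $0<\tau\le1$, let $\delta_*\in[\tau,1]$ be the unique solution of
$$\delta_*=\tau K(\delta_*)^\beta, \tag{2}$$
and put $K_*=K(\delta_*)$.

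| Class | Bandwidth $K(\delta)$ | Order of $\delta_*$ |
|---|---|---|
| $\Theta_{\rm mon}$ | $1/\delta$ | $\tau^{1/(1+\beta)}$ |
| $\Theta_s$ | $\delta^{-1/s}$ | $\tau^{s/(s+\beta)}$ |
| $\Theta_{\rm an}$ | $\log(e/\delta)$ | $\tau\log^\beta(e/\tau)$ |
| $\Theta_{{\rm pol},D}$ | $\min\{D,1/\delta\}$ | $\min\{D^\beta\tau,\ \tau^{1/(1+\beta)}\}$ |

*Table 1: Bandwidths and error rates.*

Our main result is that $\mathcal E\asymp\delta_*$ for Gaussian matrices with $m$ proportional to $n$ and $\tau\ge(\log m)^2/m$, where $\beta=d/(m-2d)$. For example, with $6n$ complex measurements the error is of order $\tau^{1/2}$ for general detectors, $\tau^{2/3}$ for $C^2$ detectors, and $\tau\log(e/\tau)$ for analytic ones.

The upper bound counts how often one detector crosses a translate of another. For $\Theta_s$ we use piecewise polynomial approximation, in the manner of Yomdin [Y].

The lower bounds hide a displacement of the signal inside a small ripple of the detector. For Gaussian matrices we use the second moment method, as in work on symmetric perceptrons [APZ]. Our planted law lives on thin layers and looks Gaussian at coarse scales, like the distributions in [DKS, BRST]. The main step is a correlation bound at all overlaps, which relies on the curvature of the ripple. For arbitrary real matrices we use Dirichlet's pigeonhole argument.

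## 4 Phase Retrieval with an Unknown Detector

### 4.1 Geometric Intuition

The following count is heuristic and is not used in the proofs. Moving $x$ to $x+\delta v$ changes each amplitude $r_i$ by order $\delta$. So does replacing the identity detector by $r+\delta\varphi(r/\omega)$, with $\varphi$ periodic. The two changes agree to within $\gamma\delta$ on all measurements with probability about $\gamma^m$.

At this precision there are $\gamma^{-d}$ choices of $v$. There are $(\gamma\omega)^{-d}$ choices of $x$, because small moves of $x$ shift the phases $r_i/\omega$. A match should therefore exist when $\gamma^{m-2d}\ge\omega^d$, that is, when $\gamma\ge\omega^\beta$. Noise of size $\gamma\delta$ then conceals an error of size $\delta$.

### 4.2 Main Results

In both theorems $\Theta$ is any class in Table 1.

**Theorem 1 (Gaussian measurements).** *Fix $B\ge1$, $s\ge1$ and $\epsilon\in(0,1)$. Let $n$ be sufficiently large, and let $A\in\mathbb F^{m\times n}$ have independent standard Gaussian entries. Assume*
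$$\beta=\frac d{m-2d}\in[1/B,B],\qquad \frac{(\log m)^2}m\le\tau\le1.$$

1. *With probability at least $1-\epsilon$, we have $\mathcal E(A,\Theta,\tau)\ge c\,\delta_*$.*
2. *With probability at least $1-Ce^{-cm}$, we have $\mathcal E(A,\Theta,\tau)\le C\delta_*$.*
3. *For each fixed unit $x$, with probability at least $1-Ce^{-cm}$, every signal confusable with $x$ is within distance $C\tau$ of it.*

Part 3 concerns a signal chosen independently of $A$, as in [MR]. Such a signal suffers no amplification, even for $\Theta_{\rm mon}$. Part 1 shows that this guarantee cannot be made uniform over signals.

**Theorem 2 (Every real design).** *Fix $\alpha\ge1$, $0<\beta<1/\alpha$ and $s\ge1$. Let $\mathbb F=\mathbb R$, $n\ge2$ and $m\le\alpha n$. For every $A\in\mathbb R^{m\times n}$ with $\|A\|\le3\sqrt m$ and every $0<\tau\le1$,*
$$\mathcal E(A,\Theta,\tau)\ge c\,\delta_*.$$

**Remark.** Some normalization is necessary, since scaling up $A$ reduces the relative noise. Gaussian matrices satisfy this one with high probability. Over $\mathbb R$, no design with $m=\alpha n$ rows has an exponent below $1/\alpha$, while a Gaussian matrix with $2n$ more rows attains $1/\alpha$. We do not know whether Theorem 2 has a complex analogue.

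## 5 Theoretical Analysis

We use the standard bound $\mathbb P(\|A\|>3\sqrt m)\le2e^{-cm}$ for Gaussian $A$ with $n\le m/2$. It follows from [V, Corollary 5.35], applied to the real and imaginary parts.

### 5.1 Upper Bounds: Crossings and Covering

For $\theta,\tilde\theta\in\Theta$ and $0<\delta\le1$, define the *transfer function*
$$f(p)=\frac{\tilde\theta^{-1}(\theta(p))-p}{\delta}.$$
It is continuous on the interval $I\subset[0,\infty)$ where it is defined. Write $f_t=\max\{-t,\min\{t,f\}\}$.

**Proposition 1 (Crossings).** *For $t\ge1$, the total variation of $f_t$ on $I\cap[0,t]$ is at most $Ct^2K(\delta)$.*

**Proposition 2 (One scale).** *In the setting of Theorem 1, let $\tau\le\delta\le1$ and $\gamma=\tau/\delta$. The probability that $\|A\|\le3\sqrt m$ and some confusable pair has distance in $(\delta/2,\delta]$ is at most $C^mK(\delta)^d\gamma^{m-2d}$. If one member of the pair is prescribed, it is at most $C^m\gamma^{m-d}$.*

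*Proof of Theorem 1, parts 2 and 3.* For $\delta\ge\delta_*$, (2) gives $\gamma K(\delta)^\beta\le\delta_*/\delta$. The first bound is therefore at most $C^m(\delta_*/\delta)^{m-2d}$. Since $m-2d\ge m/(2B+1)$, its sum over dyadic $\delta\in[C'\delta_*,1]$ is at most $e^{-m}$ for large $C'$. For part 3, sum the second bound over dyadic $\delta\in[C'\tau,1]$. ∎

### 5.2 Lower Bounds: Hiding a Displacement in a Ripple

**Proposition 3 (Admissible ripples).** *For each $M\ge1$ there is $c_1\in(0,1/2]$ with the following property. Let $0<\delta\le c_1\delta_*$. Let $\psi(r)=r+\delta\varphi(r)$, where $\varphi$ is real and $\sup_{\mathbb R}|\varphi^{(j)}|\le M\Lambda^j$ for all $j\ge0$. Let $\|x\|=1$, $1\le\|x+\delta u\|\le1+\delta$ and $r_i=|(Ax)_i|$. Suppose that for every $i$,*
$$\Lambda\max\{1,r_i\}\le c_1K_*,\qquad \psi(r_i)\ge0,\qquad \big||(A(x+\delta u))_i|-\psi(r_i)\big|\le\gamma\delta.$$
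*Then $x$ and $(x+\delta u)/\|x+\delta u\|$ are confusable at noise level $\delta(\gamma+2M2^{-K_*})$.*

**Proposition 4 (Gaussian matches).** *Fix $B$ and $\epsilon$. There are $T\ge2$, $C_2\ge1$, $\omega_0>0$ and $n_0$ with the following property. Let $A$ and $\beta$ be as in Theorem 1, with $n\ge n_0$. Let $1/m\le\omega\le\omega_0$ and $0<\delta\le\omega$, and set*
$$\gamma=C_2\omega^\beta,\qquad \varphi_0(t)=12T(\sin t-\tfrac12),\qquad \psi(r)=r+\delta\varphi_0(r/\omega).$$
*With probability at least $1-\epsilon$ there are orthonormal $x,v$ such that, for every $i$,*
$$|(Ax)_i|\in[1/T,T],\qquad \big||(A(x+\delta v))_i|-\psi(|(Ax)_i|)\big|\le\gamma\delta.$$

In both lower bounds we may assume that $K_*$ exceeds any given constant. Otherwise $\delta_*\le C\tau$, and $\mathcal E\ge c\tau$ holds whenever $\|A\|\le3\sqrt m$. To see this, take $\|x-x'\|=\tau/3$ with $\langle x,x'\rangle>0$, and use the noise $w=A(x'-x)$.

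*Proof of Theorem 1, part 1.* Take $T$ from Proposition 4, and $c_1$ from Proposition 3 with $M=18T$. Put $\omega=T/(c_1K_*)$ and $\delta=c_2\delta_*$, with $c_2$ small. Since $K_*\le1/\delta_*\le m$ and $K_*$ is large, Proposition 4 applies.

Its conclusion gives the hypotheses of Proposition 3 with $u=v$ and $\Lambda=1/\omega$. In particular, $\psi(r_i)\ge1/T-18T\delta\ge0$. The resulting noise level is at most $C\delta K_*^{-\beta}=Cc_2\tau\le\tau$. The two signals are at distance $\delta/\sqrt{1+\delta^2}$. ∎

*Proof of Theorem 2.* Put $\gamma=K_*^{-\beta}$, which we may assume is at most $1/16$.

*A vector with nearly integer measurements.* Classify the points $z$ of the ball of radius $N$ by two pieces of data. The first is the integer vector $\lfloor Az/N\rfloor$, which has norm at most $4\sqrt m$. The second is the position of $Az$ modulo $\mathbb Z^m$ in a grid of side $1/\lceil1/\gamma\rceil$.

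There are at most $(C/\gamma)^m$ classes. For $N=2(C/\gamma)^\alpha$, some class has larger volume than the unit ball, so it contains two points at distance at least $1$. Their difference $z$ satisfies
$$1\le\|z\|\le2N,\qquad \|Az\|_\infty\le N,\qquad Az\in\mathbb Z^m+[-\gamma,\gamma]^m.$$

*A direction with small measurements.* There is $u\perp z$ with $c\le\|u\|\le1$ and $\|Au\|_\infty\le1/16$. This is clear if $A$ has a nonzero kernel vector in $z^\perp$. Otherwise, a vertex of the polytope $\{u\perp z:\|Au\|_\infty\le1\}$ has at least $n-1$ active constraints. Its norm is then at least $\sqrt{n-1}/(3\sqrt m)\ge c$, and we scale it down.

*The ripple.* Let $P_J$ be the Taylor polynomial of $\arcsin$ of order $J=\lceil2\log_2(1/\gamma)\rceil$, and set $\chi(t)=P_J(\sin2\pi t)/(2\pi)$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Thus $\chi$ is odd and $1$-periodic, $|\chi|\le1/4$, and $|\chi(t)-t|\le\gamma$ for $|t|\le1/8$. Define
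$$x=\frac{z+u}{\|z+u\|},\qquad \varphi(r)=\chi(\|z+u\|\,r),\qquad \Lambda=2\pi J\|z+u\|.$$
Bernstein's inequality for trigonometric polynomials gives $|\varphi^{(j)}|\le\Lambda^j$. Take $c_1$ from Proposition 3 with $M=1$. Since $\alpha\beta<1$ and $K_*$ is large,
$$\Lambda\max\{1,|(Ax)_i|\}\le CJN\le CK_*^{\alpha\beta}\log K_*\le c_1K_*.$$

Let $\delta=c_2\delta_*$ with $c_2$ small, and $\psi(r)=r+\delta\varphi(r)$. By periodicity, $\varphi((Ax)_i)=\chi((Az)_i+(Au)_i)$ is within $2\gamma$ of $(Au)_i$. Hence $\psi((Ax)_i)$ is within $2\gamma\delta$ of $(A(x+\delta u))_i$. Since $\delta\Lambda<1$, the odd function $\psi$ is increasing, so $|\psi(r)|=\psi(|r|)$.

Also $\langle x,u\rangle\ge0$, so $1\le\|x+\delta u\|\le1+\delta$. Proposition 3 now gives a confusable pair at noise level at most $C\delta K_*^{-\beta}\le\tau$. Its distance is
$$\frac{\delta\|z\|\|u\|}{\|z+u\|\,\|x+\delta u\|}\ge c\delta.\qquad∎$$

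## Appendix A: Technical Tools

**Lemma 1 (Rays).** *Let $S\subset\mathbb F$ be measurable and $\sigma>0$.*

1. *If $S$ meets every ray from some point $z$ in length at most $\ell$, then its volume in any ball of radius $\sigma$ is at most $C\ell\sigma^{k-1}$.*
2. *If $S$ has volume at most $q\sigma^k$ in every ball of radius $\sigma$, then $\mathbb P(z_0+\sigma g\in S)\le Cq$ for every $z_0$ and standard Gaussian $g$.*

*Proof.* Part 1 is immediate for $k=1$. For $k=2$, use polar coordinates at $z$, and let $L$ be the distance from $z$ to the center of the ball. If $L\le2\sigma$, all relevant radii are at most $3\sigma$. Otherwise they are at most $3L/2$, and the ball subtends an angle at most $\pi\sigma/L$.

For part 2, tile $\mathbb F$ by cubes of side $\sigma$. The suprema of the Gaussian density over these cubes sum to at most $C\sigma^{-k}$. ∎

For $g,h\in\mathbb F$ write
$$y(g,h)=\frac{|g+\delta h|-|g|}\delta.$$
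Then $|y|\le|h|$. As a function of $h$, $y$ is $1$-Lipschitz and has slope $1$ along rays from $-g/\delta$.

**Lemma 2 (Oscillation).** *For $t\ge1$ and $\eta>0$, let $e(g)$ be the supremum of $|y(\tilde g,h)-y(g,h)|$ over $|h|\le t$ and $|\tilde g-g|\le t\eta$. Then $\int_{|g|\le t}e(g)\,dg\le Ct^3\eta$.*

*Proof.* Always $e\le2t$. Over $\mathbb C$, the gradient of $y$ in $g$ has norm at most $2|h|/|g|$. Treating $|g|\ge2t\eta$ and $|g|<2t\eta$ separately gives $e(g)\le4t^2\eta/|g|$, which integrates as claimed.

Over $\mathbb R$, $y(\cdot,h)$ is $2/\delta$-Lipschitz and is constant on each side of $[-\delta t,\delta t]$. So $e\le\min\{2t,2t\eta/\delta\}$, and $e$ vanishes for $|g|>\delta t+t\eta$. Its integral is at most $8t^2\eta$. ∎

## Appendix B: Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* Let $N(y)$ count the points $p\in I\cap[0,t]$ with $f(p)=y$. Each such point solves $\theta(p)=\tilde\theta(p+\delta y)$. By Banach's indicatrix formula, the variation equals $\int_{-t}^tN(y)\,dy$.

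*i. General detectors.* The function $p+\delta f_t(p)$ is the median of three increasing functions, so it is increasing. Thus $\delta f_t$ has variation at most $t+(t+2\delta t)\le4t$.

*ii. Polynomials.* The polynomial $\theta(p)-\tilde\theta(p+\delta y)$ vanishes identically for at most one $y$. For all other $y$, $N(y)\le D$. Combine this with case i.

*iii. Smooth detectors.* Here $f$ extends to $\mathbb R$ with $|f^{(s)}|\le C/\delta$. Cover $[0,t]$ by at most $2t\delta^{-1/s}$ intervals of length $\delta^{1/s}$. On each, $f$ is the sum of a polynomial $P$ of degree less than $s$ and a remainder whose size and variation are at most $C$.

The set $\{|P|\le t+C\}$ contains $\{|f|\le t\}$, and is a union of at most $s$ intervals on which $P$ is monotone. So each interval of the cover contributes at most $Ct$ to the integral of $N$.

*iv. Analytic detectors.* Fix an integer $p_0$ and set $H_y(z)=\theta(z)-\tilde\theta(z+\delta y)$. We have $|H_y'|\le1$ on $|z-p_0|<1$. By Jensen's formula, $H_y$ has at most $\log_2(1+1/|H_y(p_0)|)$ zeros in $|z-p_0|\le1/2$.

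The map $y\mapsto H_y(p_0)$ has slope at most $-\delta/2$. Hence the integral of this bound over $[-t,t]$ is at most $Ct\log(e/\delta)$. Sum over $0\le p_0\le t+1$. ∎

*Proof of Proposition 2.* Put $\eta=\gamma/K(\delta)$ and $H=\sqrt{\log(e/\gamma)}$. Then $\tau\le\eta\le\gamma\le1$.

**Discretizing the signals.** For a pair at distance in $(\delta/2,\delta]$, choose phases so that $\langle x,x'\rangle\ge0$, and put $v=(x'-x)/\delta$. Then $\|v\|\le\sqrt2$, and the component of $v$ orthogonal to $x$ has norm at least $1/2$.

Within the set of such $(x,v)$, choose a net with precision $\eta$ in $x$ and $\gamma$ in $v$. It has at most $(C/\eta)^d(C/\gamma)^d$ points, or $(C/\gamma)^d$ points if $x$ is prescribed. For a net point $(\bar x,\bar v)$, the pairs $(g_i,h_i)=((A\bar x)_i,(A\bar v)_i)$ are independent and have density at most $C$.

**Discretizing the detectors.** Divide the plane into closed boxes of width $\eta$ and height $\gamma$, and keep the columns meeting $[0,2H]$. The *trace* of a transfer function $f$ is the set of these boxes met by the graph of $f_{2H}$. By continuity, the trace is a consecutive run in each column. The number of traces is therefore at most
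$$(CH/\gamma)^{CH/\eta}\le\exp\big(C(\log m)^{3/2}/\tau\big)\le C^m.$$
Fix one representative transfer function for each trace that occurs.

**Labels.** Suppose that $\|A\|\le3\sqrt m$, and that $x,x'$ are confusable with noises $w,w'$ and transfer function $\tilde f$. Set $\tilde g=Ax+w$ and $\tilde h=Av+(w'-w)/\delta$. Then
$$y(\tilde g_i,\tilde h_i)=\tilde f(|\tilde g_i|)\quad\text{for all }i.$$
Take a net point approximating $(x,v)$. Let $t_i$ be the least positive integer such that
$$|g_i|,|h_i|\le t_i,\qquad |\tilde g_i-g_i|\le t_i\eta,\qquad |\tilde h_i-h_i|\le t_i\gamma.$$
Since $\tau\le\eta$ and $\tau/\delta=\gamma$, we have $\sum_it_i^2\le Cm$. There are at most $C^m$ such label sequences.

**One measurement.** Let $f$ be the representative with the same trace as $\tilde f$. Consider an index with label $t\le H$, and drop the subscript. Both $|\tilde g|$ and $|y(\tilde g,\tilde h)|$ are at most $2t$. So there is $p$ in the domain $I$ of $f$ with
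$$\big|p-|g|\big|\le2t\eta,\qquad |f_{2t}(p)-y(\tilde g,\tilde h)|\le\gamma.$$
It follows that $|g|,|h|\le t$ and that $y(g,h)$ lies within $2t\gamma+e(g)$ of the interval
$$f_{2t}\big(I\cap[\,|g|-2t\eta,\ |g|+2t\eta\,]\big).$$
These conditions define a set of pairs $(g,h)$ that depends only on $f$ and $t$.

Let $V(|g|)$ be the length of the displayed interval. Proposition 1, applied with $3t$, gives
$$\int_0^tV(r)\,dr\le4t\eta\cdot Ct^2K(\delta)\le Ct^3\gamma.$$
By Lemma 1, for fixed $g$ the admissible $h$ have volume at most $Ct\,(V(|g|)+t\gamma+e(g))$. Integrating over $g$ and using Lemma 2, the set has probability at most $Ct^5\gamma\le C\gamma e^{t^2}$. For a label $t>H$ we use the trivial bound $1\le\gamma e^{t^2}$.

**Union bound.** For a fixed net point, trace and label sequence, independence gives probability at most $\prod_iC\gamma e^{t_i^2}\le(C\gamma)^m$. Multiplying by the numbers of choices proves both claims. ∎

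*Proof of Proposition 3.* Let $\lambda=\|x+\delta u\|$. We find $\theta\in\Theta$ such that
$$0\le\theta(r_i)-\psi(r_i)/\lambda\le2M\delta2^{-K_*}\quad\text{for all }i. \tag{3}$$
This suffices. Observe $x$ through $\theta$ without noise, and observe $x'=(x+\delta u)/\lambda$ through the identity. Since $\theta(r_i)\ge0$, a noise entry of modulus at most $\delta(\gamma+2M2^{-K_*})$ changes $|(Ax')_i|$ to $\theta(r_i)$.

For the first three classes take $\theta=\psi/\lambda$. In every case $\delta\Lambda\le c_1^2$, so $|\theta'-1|\le1/2$ on $\mathbb R$ for small $c_1$. For $\Theta_s$ and $2\le j\le s$, we have $|\theta^{(j)}|\le Mc_1\delta_*K_*^s=Mc_1$. For $\Theta_{\rm an}$, the derivative bounds make $\varphi$ entire, and on the strip
$$\delta|\varphi'|\le M\delta\Lambda e^\Lambda\le M\delta e^{K_*}\le eMc_1.$$
Thus $\theta\in\Theta$ for small $c_1$.

For $\Theta_{{\rm pol},D}$ we have $K_*\le D$. Set
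$$P(r)=\sum_{j<D}\frac{\varphi^{(j)}(0)}{j!}r^j+\frac{M(\Lambda r)^D}{D!},\qquad \theta(r)=\frac{r+\delta P(r)}\lambda.$$
On $[0,\infty)$, Taylor's theorem gives $P'\ge\varphi'$ and $0\le P-\varphi\le2M(e\Lambda r/D)^D$. The first inequality shows that $\theta$ is strictly increasing. The second gives (3) when $c_1\le1/(2e)$. ∎

## Appendix C: Proof of Proposition 4

Fix $T\ge2$, to be chosen in Section C.3. In Sections C.1 and C.2, constants depend only on $T$. There we assume only that $\gamma\le1$, that $\delta\le\omega$, and that $\omega$ is small in terms of $T$.

### C.1 The Planted Law

A *cell* is an interval $[2\pi j\omega,2\pi(j+1)\omega)$, with $j$ an integer, that is contained in $[1/T,T]$. Its *active part* is the subinterval on which $\sin(r/\omega)$ increases from $1/4$ to $3/4$. At the corresponding arguments $r/\omega$, the function $\varphi_0$ increases from $-3T$ to $3T$, and
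$$7T\le\varphi_0'\le12T,\qquad \varphi_0''\le-3T. \tag{4}$$

Let $\Omega\subset\mathbb F^2$ consist of the $(g,h)$ with $|g|$ in a cell and $|h|\le T$. Put $F(g,h)=y(g,h)-\varphi_0(|g|/\omega)$ and
$$E=\{(g,h)\in\Omega:\ |g|\text{ lies in an active part},\ |F(g,h)|\le\gamma\}.$$
It suffices to find orthonormal $x,v$ with $((Ax)_i,(Av)_i)\in E$ for all $i$.

Fix the cell, $g/|g|$ and $h$, and vary $r=|g|$. The angle $\vartheta$ between $g$ and $g+\delta h$ is acute, with $\sin\vartheta\le\delta T^2$. Hence $|\partial_ry|=(1-\cos\vartheta)/\delta\le\delta T^4\le1$.

Across the active part, $F$ therefore decreases from at least $2T$ to at most $-2T$, with slope of order $1/\omega$. So the section of $E$ is an interval of length comparable to $\gamma\omega$. For standard Gaussian $(g,h)$, it follows that
$$c\gamma\le q:=\mathbb P\big(E\mid\text{cell},\,g/|g|,\,h\big)\le C\gamma\quad\text{on }\Omega.$$

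Define $L=\mathbf 1_E/(q\,\mathbb P(\Omega))$. Let $\nu$ be the probability law with density $L$ relative to the standard Gaussian. It has three properties.

- **(a)** $L$ is even and $0\le L\le C/\gamma$.
- **(b)** Under $\nu$, $g$ has Lebesgue density at most $C$. Indeed, by Lemma 1, for fixed $g$ a standard Gaussian $h$ satisfies $|F|\le\gamma$ with probability at most $C\gamma$.
- **(c)** Let $\nu_0$ be the standard Gaussian conditioned on $\Omega$. Then $\nu$ and $\nu_0$ can be coupled at distance at most $2\pi\omega$, because they give the same law to $(\text{cell},g/|g|,h)$.

### C.2 Correlations

Let $\xi,\xi'\in\mathbb F^2$ be standard Gaussian vectors that are jointly Gaussian over $\mathbb F$, with $\mathbb E\xi\xi'^*=R$ and $\|R\|<1$. Set
$$Q(R)=\mathbb E\,L(\xi)L(\xi'),\qquad \Delta=\det(I-R^*R).$$

**Lemma 3 (All overlaps).** $Q(R)\le C\min\big\{\gamma^{-1},\ \max\{1,(\omega^2/\Delta)^{1/4}\}\big\}$.

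*Proof.* The bound $C/\gamma$ follows from (a).

**Reduction to a positive matrix.** Take a singular value decomposition $R=WSW'^*$. With independent standard $Z_0,Z_1,Z_2$, write
$$\xi=W\big(S^{1/2}Z_0+(I-S)^{1/2}Z_1\big),\qquad \xi'=W'\big(S^{1/2}Z_0+(I-S)^{1/2}Z_2\big).$$
Conditioning on $Z_0$ and applying Cauchy–Schwarz gives $Q(R)^2\le Q(WSW^*)\,Q(W'SW'^*)$. All three matrices have the same $\Delta$. We may thus assume that $R$ is positive semidefinite.

Now $\zeta=\xi'-\xi$ has covariance $2(I-R)$. It is independent of $(\xi+\xi')/2$, which has bounded density. The standard Gaussian density is bounded below on $\Omega$, so
$$Q(R)\le C\,\mathbb E_\zeta\int L(z)L(z+\zeta)\,dz\le\frac C\gamma\,\mathbb P\big((g',h')\in E\big). \tag{5}$$
Here $(g',h')=(g,h)+\zeta$, where $(g,h)\sim\nu$ is independent of $\zeta$.

Let $\sigma_1^2$ be the variance of $\zeta_1$. Write $\zeta_2=\kappa\zeta_1+\sigma_2w$, with $w$ an independent standard Gaussian. Then
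$$|\kappa|\sigma_1\le\sqrt2,\qquad \sigma_1^2\sigma_2^2=4\det(I-R)\ge\Delta.$$
Put $\mu=1+\delta\kappa$ and $z=\delta(h-\kappa g+\sigma_2w)$, so that $g'+\delta h'=\mu g'+z$. The event in (5) requires $|g'|$ to lie in an active part, and
$$|G(g')|\le\gamma\delta,\qquad\text{where }G(g')=|\mu g'+z|-\psi(|g'|).$$
For a parameter $t>0$, call an active radius $r$ *resonant* if $\big|\psi'(r)-|\mu|\big|<t\delta/\omega$. The set of resonant radii is deterministic.

**Resonant radii.** By the curvature bound in (4), these form an interval of length at most $Ct\omega$ in each of at most $C/\omega$ cells. By (b), $g'$ has bounded density. So $|g'|$ is resonant with probability at most $Ct$.

Given $g,h,\zeta_1$, the variable $g'+\delta h'$ is Gaussian with scale $\delta\sigma_2$. Its modulus must lie in an interval of length $2\gamma\delta$. By Lemma 1 this has probability at most $C\gamma/\sigma_2$. Resonant radii thus contribute at most $Ct\gamma/\sigma_2$ to the probability in (5).

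**Other radii.** Condition on $g,h,w$. Then $z$ is fixed, and $g'$ is Gaussian with scale $\sigma_1$. Each cell contains at most two intervals of non-resonant active radii. On the annulus $\{g':|g'|\text{ in such an interval}\}$, one of two cases holds.

- If $\psi'\ge|\mu|+t\delta/\omega$, then $G$ decreases at rate at least $t\delta/\omega$ along rays from $0$. This is because its first term is $|\mu|$-Lipschitz.
- If $0<\psi'\le|\mu|-t\delta/\omega$, then $G$ increases at rate at least $t\delta/\omega$ along rays from $-z/\mu$. This is because its first term has slope $|\mu|$ along them.

A ray meets an annulus in at most two segments. So within one annulus, the set $\{|G|\le\gamma\delta\}$ meets each of the chosen rays in length at most $4\gamma\omega/t$. A ball of radius $\sigma_1$ meets at most $C(1+\sigma_1/\omega)$ annuli. By Lemma 1, non-resonant radii contribute at most $C\gamma(1+\omega/\sigma_1)/t$.

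**Choice of $t$.** Suppose first that $\sigma_1\ge\omega$. Then $|\mu|\le1+\sqrt2\,\delta/\omega$, whereas $\psi'\ge1+7\delta/\omega$ on active parts. For $t=1$ there are no resonant radii, and (5) gives $Q(R)\le C$.

If $\sigma_1<\omega$, take $t=(\omega\sigma_2/\sigma_1)^{1/2}$. Then
$$Q(R)\le C\Big(\frac t{\sigma_2}+\frac\omega{t\sigma_1}\Big)\le C\Big(\frac\omega{\sigma_1\sigma_2}\Big)^{1/2}\le C\Big(\frac{\omega^2}\Delta\Big)^{1/4}.\qquad∎$$

**Lemma 4 (Overlaps away from one).** *If $1/2\le\rho<1$ and $\|R\|\le\rho$, then*
$$Q(R)\le1+4\|R\|^2\big(\mathbb P(\Omega)^{-1}-1+C_{\rho,T}\,\omega\big).$$

*Proof.* Expand $L=\sum_jL_j$ by Hermite degree, in real coordinates. We have $L_0=1$, and $L_1=0$ by evenness. Components of different degrees are uncorrelated, and $|\mathbb EL_j(\xi)L_j(\xi')|\le\|R\|^j\,\mathbb EL_j^2$, with equality for $R=\rho I$ [J, Chapter 4]. Therefore
$$Q(R)-1\le(\|R\|/\rho)^2\,(Q(\rho I)-1).$$

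Let $M_\rho$ be the joint density of $(\xi,\xi')$ for $R=\rho I$, divided by the product of its marginals. Then $Q(\rho I)=\iint M_\rho\,d\nu\,d\nu$. The function $M_\rho$ is Lipschitz on bounded sets. By (c), this integral is within $C_{\rho,T}\,\omega$ of
$$\iint M_\rho\,d\nu_0\,d\nu_0=\frac{\mathbb P(\xi\in\Omega,\ \xi'\in\Omega)}{\mathbb P(\Omega)^2}\le\frac1{\mathbb P(\Omega)}.\qquad∎$$

### C.3 The Second Moment

Let $(x,v)$ be a Haar-distributed orthonormal pair, and define
$$Z(A)=\mathbb E_{x,v}\prod_{i=1}^mL\big((Ax)_i,(Av)_i\big).$$
If $Z>0$, the required pair exists. We have $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\,Q(R)^m$, where $R$ is a $2\times2$ corner of a Haar orthogonal or unitary matrix. Since $\mathbb P(Z>0)\ge1/\mathbb EZ^2$, it suffices to prove $\mathbb EZ^2\le1+\epsilon$.

We use two facts about $R$. First, each entry is a coordinate of a uniform unit vector. Writing a Gaussian vector as its norm times its direction, Jensen's inequality gives $\mathbb Ee^{tn|R_{jl}|^2}\le(1-2t)^{-1/2}$. Convexity over the four entries then gives
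$$\mathbb Ee^{tn\|R\|^2}\le(1-8t)^{-1/2},\qquad 0\le t<1/8. \tag{6}$$

Second, $\Delta$ has Wilks' distribution. It is a product of independent variables with laws $\mathrm{Beta}(k(n-2)/2,k)$ and $\mathrm{Beta}(k(n-3)/2,k)$. With $a=k(n-4)/2=d/2-2k$, the beta integral gives
$$\mathbb E\Delta^{-a}\le n^4. \tag{7}$$

Since $m/n\le2(B+2)$, we can choose $\epsilon'>0$, depending only on $B$ and $\epsilon$, with $(1-8\epsilon'm/n)^{-1/2}\le1+\epsilon/2$. Next choose $T$ so that $\mathbb P(\Omega)^{-1}\le1+\epsilon'/8$ for all small $\omega$. This fixes the constant in Lemma 3. We cover the values of $R$ by three regions.

**Region $\|R\|>\rho$ and $\Delta\ge\omega^2$.** Here $Q\le C$ and $\Delta\le1-\rho^2$. By (7), the contribution to $\mathbb EQ^m$ is at most $C^mn^4(1-\rho^2)^a$. Choose $\rho$ close enough to $1$ that this tends to zero.

**Region $\Delta<\omega^2$.** We have $4a\le m$. Apply the second bound of Lemma 3 with power $4a$ and the first with power $m-4a$. By (7), the contribution is at most
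$$C^mn^4\omega^{2a}\gamma^{-(m-4a)}=C^mn^4\,C_2^{-(m-2d)}\,\omega^{-4k}\gamma^{-8k}.$$
The equality uses $\gamma=C_2\omega^\beta$ and $\beta(m-2d)=d$. The last two factors are polynomial in $m$, because $\omega\ge1/m$. Since $m-2d\ge m/(2B+1)$, the contribution tends to zero for a large constant $C_2$.

**Region $\|R\|\le\rho$.** Choose $\omega_0$ small enough that $\gamma\le1$, that the earlier smallness conditions hold, and that $C_{\rho,T}\,\omega_0\le\epsilon'/8$. Lemma 4 gives $Q(R)^m\le e^{\epsilon'm\|R\|^2}$. By (6), the contribution is at most $1+\epsilon/2$.

The first two contributions tend to zero uniformly in the permitted $m,\omega,\delta$. Hence $\mathbb EZ^2\le1+\epsilon$ for $n\ge n_0$. ∎
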